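# A short proof of the simplex conditions for local optimality in linear bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campêlo and Scheimberg gave two tableau conditions for a vertex to be a local optimal solution of a linear bilevel program. One is necessary, the other is sufficient under a sign assumption on reduced costs, and they coincide at a nondegenerate vertex. A direct and self-contained proof of both is given. Sufficiency is reduced, by one inequality, to the ordinary optimality test of the simplex method. The proof applies to any basis of any bilevel feasible vertex and provides an explicit neighborhood of optimality. It also gives a sufficient condition that does not require the sign assumption. An example shows that this assumption cannot be dropped from the original condition.

**Keywords:** Bilevel linear programming, local optimality, reduced costs.

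## 1 Introduction

The subject of this note is the linear bilevel program

$$
\begin{array}{lll}
\text{(LBP)} & \max_{x,y} & c_1^T x + c_2^T y \\
 & \text{s.t.} & x \geq 0, \\
 & & y \in \arg\max_{y'} \{ d^T y' : A_1 x + A_2 y' \leq a,\ y' \geq 0 \},
\end{array}
$$

with $x \in \mathbb{R}^{n_1}$, $y \in \mathbb{R}^{n_2}$, $a \in \mathbb{R}^m$ and the other data of matching sizes.

Its feasible set is a union of faces of a polyhedron [1, 2]. Even local questions are difficult: it is NP-hard to recognize a local optimal solution [8], and also to find one [6]. Replacing the inner problem by its KKT conditions may change the local solutions [4, 5].

Campêlo and Scheimberg characterized the local optimal solutions of LBP by equilibrium points of a penalized problem [4]. In [3] they derived conditions in terms of the simplex tableau at such a point. The main result of [3] has two parts: a sufficient condition, valid under a sign assumption $[\mathcal D]$ (Theorem 11), and a necessary condition (Theorem 13). Sufficiency is proved there by contradiction. A local inclusion lemma for point-to-set maps is imported from [4], an improving index is extracted from a hypothetical better point, and a complementarity sum is examined term by term.

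Here these steps are replaced by a direct argument. If a feasible point $z$ satisfies $z \ge \bar z/2$, any dual vector $s$ complementary to $z$ is also complementary to the vertex $\bar z$. The hypotheses then say that the basis of $\bar z$ passes the simplex optimality test for the objective $c - Ms$, with $M$ large. This objective agrees with $c$ at both points, so $z$ is no better than $\bar z$.

The ingredients have precedents. The halving step is a quantitative form of the face property in [1, 2]. The big-$M$ reading of the tableau appears in [3, Property 7] for the dual vector of the equilibrium point; we apply it to the dual vector of the competing point. Necessity is proved as in [3], by a step along an edge. The proof in [3] is the only earlier one known to us, and results of [4] are quoted as they are reported in [3].

Section 2 fixes the notation and recalls the setting of [3]. Section 3 contains the proof and its consequences. An example is given in section 4, and final comments in section 5.

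## 2 Basic results

### 2.1 Preliminaries

We keep the notation of [3]. Let $w$ be the slack vector of the inner problem, and let $u \in \mathbb R^m$ and $v \in \mathbb R^{n_2}$ be its dual variables and dual slacks. Form the column vectors $z = (x,y,w)$, $s = (0,v,u)$ and $c = (c_1,c_2,0)$, and the matrix $A = [A_1\ A_2\ I_m]$. Put

$$
Z = \{z \ge 0 : Az = a\}, \qquad S = \{(0,v,u) \ge 0 : A_2^T u - v = d\}, \qquad S(z) = \{s \in S : s^T z = 0\}.
$$

We use the duality theorem of linear programming [7]: if one of two dual linear programs has an optimal solution, so does the other, and their optimal values agree. For $z \in Z$ and $s \in S$, substitution gives

$$
s^T z = u^T(a - A_1 x) - d^T y, \tag{1}
$$

which is the duality gap of the inner problem. Thus $z \in Z$ is feasible to LBP exactly when $S(z) \neq \emptyset$. The word *feasible* always has this meaning below. Since $w$ is an affine function of $(x,y)$, local optimality can be examined in the variable $z$.

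Let $\bar z$ be a vertex of $Z$, represented by a basis with index set $B$ and nonbasic index set $N$. For $i \in N$, the simplex direction $G_i$ is the solution of $AG_i = 0$ whose $i$-th component is 1 and whose other nonbasic components are 0. Every $z \in Z$ satisfies the tableau equation

$$
z - \bar z = \sum_{i \in N} z_i G_i, \tag{2}
$$

because both sides lie in the kernel of $A$ and have the same nonbasic components.

### 2.2 Equilibrium points

The conditions in [3] are stated at equilibrium points, whereas we shall assume only feasibility. This subsection checks that our setting includes theirs. It is not used in the proof of Theorem 4.

**Definition 1** ([3]) *Let $F_M(z,s) = c^T z - M s^T z$. A pair $(\bar z,\bar s) \in Z \times S$ is an* **equilibrium point** *if, for all sufficiently large $M$,*

$$
\max_{s \in S} F_M(\bar z,s) = F_M(\bar z,\bar s) = \max_{z \in Z} F_M(z,\bar s). \tag{3}
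$$

**Lemma 2** ([4]) *If $(\bar z,\bar s)$ is an equilibrium point, then $\bar z$ is feasible.*

*Proof:* By (1) and the first equality in (3), $\bar u$ solves the dual of the inner problem at $\bar x$. Duality gives $z' = (\bar x, y', w') \in Z$ with $\bar s^T z' = 0$. By the second equality, $c^T \bar z - M \bar s^T \bar z \ge c^T z'$ for all large $M$. Hence $\bar s^T \bar z = 0$. ■

## 3 Local optimality conditions

Fix a feasible vertex $\bar z$ of $Z$ and any basis representing it. The index sets of [3] are

$$
N^+ = \{i \in N : c^T G_i > 0\}, \qquad N^{+0} = \{i \in N^+ : s^T G_i = 0 \text{ for some } s \in S(\bar z)\},
$$

and the sign assumption is

$$
[\mathcal D] \qquad s^T G_i \ge 0 \quad \text{for all } s \in S(\bar z) \text{ and } i \in N.
$$

**Definition 3** ([3]) *The direction $G_i$ is* **degenerate** *if its ratio test gives step zero, that is, if $\bar z + tG_i \notin Z$ for every $t > 0$. The set $N^{+0}$ is* **totally degenerate** *if it is nonempty and indexes only degenerate directions.*

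**Theorem 4** *Let $\bar z$ be a feasible vertex of $Z$, with any basis representing it.*

**(a)** *If $[\mathcal D]$ holds and $N^{+0} = \emptyset$, then $c^T z \le c^T \bar z$ for every feasible $z \ge \bar z/2$. In particular, $\bar z$ is a local optimal solution of LBP.*

**(b)** *If $\bar z$ is a local optimal solution of LBP, then $N^{+0}$ is empty or totally degenerate.*

*Proof:* (a) Let $z \ge \bar z/2$ be feasible and take $s \in S(z)$. Then $s \in S(\bar z)$, because

$$
0 \le s^T \bar z \le 2 s^T z = 0. \tag{4}
$$

By hypothesis, each $s^T G_i$ is nonnegative, and it is nonzero when $c^T G_i > 0$. So, for $M$ large,

$$
(c - Ms)^T G_i \le 0 \quad \text{for all } i \in N. \tag{5}
$$

By (4), (2) and (5),

$$
c^T(z - \bar z) = (c - Ms)^T (z - \bar z) = \sum_{i \in N} z_i\, (c - Ms)^T G_i \le 0.
$$

Local optimality follows, since every $z \ge 0$ close enough to $\bar z$ satisfies $z \ge \bar z/2$.

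(b) Suppose that $i \in N^{+0}$ and $G_i$ is not degenerate. Take $s \in S(\bar z)$ with $s^T G_i = 0$. For all small $t > 0$, the point $\bar z + tG_i$ lies in $Z$ and is orthogonal to $s$, so it is feasible. It improves the objective by $t\,c^T G_i > 0$, so $\bar z$ is not a local optimal solution. ■

By Lemma 2, Theorems 11 and 13 of [3] are special cases. There, $(\bar z,\bar s)$ is an equilibrium pair of vertices, the basis is optimal for $F_M(\cdot,\bar s)$, and $[\mathcal D]$ is a standing assumption. The nondegenerate characterization [3, Corollary 19] follows at once.

**Corollary 5** *A feasible vertex $\bar z$ with $\bar z_B > 0$ is a local optimal solution of LBP if, and only if, $N^{+0} = \emptyset$. This means that $s_i > 0$ for all $i \in N^+$ and $s \in S(\bar z)$.*

*Proof:* Every $s \in S(\bar z)$ has $s_B = 0$, so $s^T G_i = s_i \ge 0$ and $[\mathcal D]$ holds. No direction is degenerate, since $\bar z_B > 0$. Apply Theorem 4. ■

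The two hypotheses of Theorem 4(a) served only to produce (5). The same proof therefore establishes a condition in which $[\mathcal D]$ does not appear.

**Corollary 6** *Let $\bar z$ be a feasible vertex of $Z$, with any basis representing it. If for each $s \in S(\bar z)$ some number $M$ satisfies (5), then $\bar z$ is a local optimal solution of LBP.*

Inequality (4) also gives a short proof of the characterization from [4] that is quoted as Theorem 5 in [3]. Write $S_v(z)$ for the set of vertices of $S$ lying in $S(z)$. For feasible $z$, the set $S(z)$ is a nonempty face of $S$. As $S$ contains no line, $S_v(z)$ is nonempty too.

**Theorem 7** ([4]) *A point $\bar z \in Z$ is a local optimal solution of LBP exactly when $S_v(\bar z)$ is nonempty and each of its elements forms an equilibrium point with $\bar z$.*

*Proof:* Assume the latter condition, so that $\bar z$ is feasible. Let $z \ge \bar z/2$ be feasible and take $s \in S_v(z)$. By (4), $s \in S_v(\bar z)$. Hence, for large $M$,

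$$
c^T z = F_M(z,s) \le F_M(\bar z,s) = c^T \bar z.
$$

Conversely, let $\bar z$ be a local optimal solution. It is feasible, so $S_v(\bar z) \neq \emptyset$. Take any $s \in S_v(\bar z)$. The convex set $\{z \in Z : s^T z \le 0\}$ contains $\bar z$ and consists of feasible points, so $\bar z$ maximizes $c^T z$ over it. Duality gives $\pi$ and $\bar M \ge 0$ with $A^T \pi + \bar M s \ge c$ and $a^T \pi = c^T \bar z$. For $M \ge \bar M$ and $z \in Z$, it follows that

$$
F_M(z,s) \le \pi^T A z = c^T \bar z = F_M(\bar z,s).
$$

Also, $F_M(\bar z,s') \le c^T \bar z$ for every $s' \in S$. Thus $(\bar z,s)$ satisfies (3). ■

## 4 Numerical example

The next example shows that $[\mathcal D]$ cannot be omitted from Theorem 4(a), and that Corollary 6 can apply when $[\mathcal D]$ fails. For a parameter $\gamma \ge 0$, take

$$
\begin{array}{ll}
\max & 2x - (1+\gamma) y \\
\text{s.t.} & x \ge 0, \quad y \in \arg\max_{y'} \{y' : -x + y' \le 0,\ -2x + y' \le 0,\ y' \ge 0\}.
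\end{array}
$$

The feasible set is the ray $y = x \ge 0$, on which the objective is $(1-\gamma)x$. So the origin is a local optimal solution exactly when $\gamma \ge 1$.

Here $z = (x,y,w_1,w_2)$. At $\bar z = 0$ we have

$$
S(\bar z) = S = \{(0,v,u_1,u_2) \ge 0 : u_1 + u_2 - v = 1\}.
$$

The basis $B = \{1,3\}$ gives $G_2 = (\tfrac12, 1, -\tfrac12, 0)$ and $G_4 = (\tfrac12, 0, \tfrac12, 1)$. For $s \in S$, put $\sigma = u_1/2 + u_2$, and note that $\sigma \ge 1/2$. Then

$$
c^T G_2 = -\gamma, \qquad c^T G_4 = 1, \qquad s^T G_2 = \sigma - 1, \qquad s^T G_4 = \sigma .
$$

Hence $N^+ = \{4\}$ and $N^{+0} = \emptyset$, while $[\mathcal D]$ fails at $s = (0,0,1,0)$.

For the vertex $\bar s = (0,0,0,1)$, the reduced costs of $c - M\bar s$ are $-\gamma$ and $1 - M$. So $(\bar z,\bar s)$ is an equilibrium point, and $B$ is an optimal basis for $M \ge 1$. When $\gamma < 1$, every hypothesis of [3, Theorem 11] other than $[\mathcal D]$ is met, yet $\bar z$ is not a local optimal solution.

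When $\gamma \ge 1$, take $M = 2$. For every $s \in S$,

$$
(c - 2s)^T G_2 = 2 - \gamma - 2\sigma \le 0, \qquad (c - 2s)^T G_4 = 1 - 2\sigma \le 0.
$$

Thus Corollary 6 certifies the origin for every $\gamma$ at which it is a local optimal solution.

## 5 Concluding remarks

The sufficient condition of Campêlo and Scheimberg amounts to the simplex optimality test, applied to $c - Ms$ for each $s \in S(\bar z)$. Their own proof is elementary, and the gain here is one of economy. The proof of Theorem 4 needs no auxiliary lemma on point-to-set maps and no equilibrium hypothesis. Its neighborhood is explicit: in the infinity norm, the radius can be taken as half the smallest positive component of $\bar z$, and it is unlimited if $\bar z = 0$.

The only property of $S$ used in that proof is that its elements are nonnegative. Theorem 4 therefore holds for maximizing $c^T z$ over $\{z \in Z : S(z) \ne \emptyset\}$ with any set $S$ of nonnegative vectors.

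As in [3], the case of a totally degenerate $N^{+0}$ is left undecided. By [8], no polynomial-time test decides local optimality in all cases unless P = NP.
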